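# The Convergence Rate of LIMEFLDL under Label Distribution Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

LIMEFLDL explains a label distribution model by a local linear model whose outputs must be probability vectors at $m$ sampled masks. Jia et al. (2025) proved convergence from order $4^f f^4\epsilon^{-2}\ln f$ samples, where $f$ is the number of features. They assume that the nonnegativity constraint is satisfied and then omit it. We remove this assumption and prove matching upper and lower bounds for the constrained explanation, for any number of labels. In the norm of the original theorem, the sample complexity at every sufficiently small fixed accuracy is $2^{f-\Theta(\sqrt f\ln f)}$, for all kernel widths bounded away from zero. If the bias is excluded, the worst-case error at the default width has order $(\ln m)^{-1/4}$, from polynomially many to exponentially many samples. The slow convergence comes from imposing the constraint only on the sample. A modified algorithm with the same limit estimates the attributions from $O(\epsilon^{-4}\ln f)$ samples.

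## 1. Introduction

In label distribution learning (LDL), a model assigns to each instance a probability vector over $r$ labels (Geng, 2016). Jia et al. (2025) adapted LIME (Ribeiro et al., 2016) to such models. Their method, LIMEFLDL, fits one linear model to all labels and requires its sampled outputs to be nonnegative and to sum to one.

Their main result, Theorem 3.3, states that the coefficient matrix is within $\epsilon$ of its limit in Frobenius norm, with probability at least $1-\delta$, once

$$m=\Omega\Big(\max\big\{4^f f^4e^{2/\sigma^2},\ f^{5/2}r^{1/2}\big\}\,\epsilon^{-2}\ln(4f/\delta)\Big),\tag{1}$$

where $\sigma$ is the kernel width. The theorem rests on their Assumption 3.1, and its proof studies a closed form in which nonnegativity plays no part. Yet least squares with an intercept sums to one automatically. Nonnegativity is therefore the constraint that separates their program from fitting each label on its own.

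This leaves three questions. (1) How fast does the constrained explanation converge? (2) Is exponential dependence on $f$ necessary, and with what base? (3) Can the same explanation be computed from fewer samples?

We answer them by studying the convex hull of the sampled masks. A linear model can be valid on this hull and invalid on the rest of the cube. We determine how far this freedom can move the minimizer. The contributions are the following.

- We prove convergence for every black-box model, without Assumption 3.1. The bound replaces $4^f$ in (1) by at most $2^f$ and does not depend on $r$ (Theorem 3.1).
- We determine the worst-case error up to constant factors, with and without the bias, over an exponentially wide range of $m$ (Theorem 3.2). This shows that the base 2 is optimal and gives the order of the second term in the exponent (Corollary 3.3).
- We show that imposing the constraint on the whole cube, which takes a program of polynomial size, removes the exponential cost (Theorem 3.4).

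## 2. Related Works

**Convergence of LIME.** Garreau & von Luxburg (2020) proved finite-sample bounds for LIME. Tan et al. (2023) gave an exponential bound for uniformly sampled masks and obtained a polynomial one by moving the kernel into the sampling law. Li et al. (2026) estimate the related semivalues with linearly many queries. Koriche et al. (2026) treat explanations with sparsity and anchoring constraints, and Gajjar et al. (2026) treat sampled regression over a convex set. In these works the feasible set is fixed in advance, whereas in LIMEFLDL it is random. We know of no earlier rate for the constrained LIMEFLDL program.

**Sampled constraints.** LIMEFLDL resembles a scenario program. For such programs, Calafiore & Campi (2005) bound the probability that a new constraint is violated, and Mohajerin Esfahani et al. (2015) bound the gap in optimal value. We need two-sided bounds on the distance between minimizers.

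**Random polytopes.** Dyer et al. (1992) compared the hull of random cube vertices with level sets of the entropy, and Gatzouras et al. (2005) developed this comparison. The use of $\varepsilon$-nets to find a deterministic body inside a random hull is also known; see Pafis & Tziotziou (2025). Lemma B.2 combines these ideas with classical exponential tilting. The new steps are the correction of an approximately valid explanation at a cost independent of $r$ (Lemma B.3) and the lower-bound construction (Appendix B.5).

## 3. Analysis of the Constrained Explanation

### 3.1. Problem formulation

Let $\Delta\subset\mathbb R^r$ be the probability simplex, with $r\ge2$. We observe independent, identically distributed pairs $(z_i,Y_i)$, where $z_i$ is uniform on $\{0,1\}^f$ and $Y_i\in\Delta$ is the black-box output. Write $F(z)=\mathbb E[Y_i\mid z_i=z]$. This covers both deterministic and random reconstruction of an input from its mask.

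With $\pi(z)=\exp(-\|\mathbf 1-z\|^2/\sigma^2)$, the explanation $A_m'=[A_m,b_m]$ is any solution of

$$\min_{A\in\mathbb R^{r\times f},\,b\in\mathbb R^r}\ \sum_{i=1}^m\pi(z_i)\|Az_i+b-Y_i\|^2\quad\text{s.t.}\quad Az_i+b\in\Delta\ \ (1\le i\le m).\tag{2}$$

We call $A$ the attribution matrix and $b$ the bias. As in the original theorem, there is no ridge term or feature selection. Let $\widetilde A'=[\widetilde A,\widetilde b]$ be the unique solution of

$$\min_{A,b}\ \sum_{z\in\{0,1\}^f}\pi(z)\|Az+b-F(z)\|^2\quad\text{s.t.}\quad Az+b\in\Delta\ \ \text{for all }z\in\{0,1\}^f.\tag{3}$$

### 3.2. Main framework

The error has two sources: the weights and the sampled constraints. The weights are described by

$$t=\tanh\frac1{2\sigma^2},\qquad v=1-t^2\ge e^{-1/\sigma^2},\qquad W=(1+t)^f\le\min\{2^f,e^{f/(2\sigma^2)}\}.$$

Here $W$ is the ratio of the largest weight to the mean weight. At the default tabular width $\sigma^2=3f/4$, we have $W<2$.

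The sampled constraints are described by

$$I(u)=\frac{(1+u)\ln(1+u)+(1-u)\ln(1-u)}2=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)},\qquad\psi(s)=fI\Big(\frac1{1+s}\Big).$$

On $[0,\infty)$, the function $\psi$ decreases from $f\ln2$ towards $0$. For $1<m<2^f$, define the *slack* $s_m$ by $\psi(s_m)=\ln m$. Informally, the sampled hull must be dilated by $1+s_m$ to reach a given corner of the cube. Since $u^2/2\le I(u)\le u^2\ln2$ on $[-1,1]$,

$$\ln m\le \frac f{(1+s_m)^2}\le2\ln m.\tag{4}$$

### 3.3. Convergence analysis

Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $\Lambda=\ln(4f/\delta)$. The proofs are in Appendix B.

**Theorem 3.1 (Convergence).** *There is an absolute constant $C$ with the following property. Let $s\ge0$ and $L=\max\{\psi(s),\ln W\}$. Suppose that*

$$m\ge CWf\Lambda/v\qquad\text{and}\qquad m\ge(f+\Lambda)\min\{Ce^{L+7\sqrt L},\,2^f\}.$$

*Then, for every black-box model, with probability at least $1-\delta$,*

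$$\|A_m-\widetilde A\|_F^2+\frac1f\|b_m-\widetilde b\|^2\le C\Big(\frac{s}{v^3\sqrt f}+\frac{Wf\Lambda}{vm}\Big).$$

Taking $s=0$ and enlarging $C$ shows that $\mathbb P(\|A_m'-\widetilde A'\|_F<\epsilon)\ge1-\delta$ whenever

$$m\ge 2^f(f+\Lambda)+CWf^2e^{1/\sigma^2}\epsilon^{-2}\Lambda.\tag{5}$$

This improves (1) at every width. Taking $\delta=m^{-2}$ and applying the Borel–Cantelli lemma gives $A_m'\to\widetilde A'$ almost surely. Positive values of $s$ give bounds below $2^f$, and the next theorem shows that they have the right order.

**Theorem 3.2 (Exact rate).** *For every $\sigma_0>0$ there are constants $c,C,C_0>0$ with the following property. Let $\sigma\ge\sigma_0$, $r\ge2$, $f\ge C_0$, and*

$$\ln W+C_0\big(\sqrt{\ln W}+\ln f\big)\le\ln m\le\psi\big(C_0/\sqrt f\big).\tag{6}$$

*For every black-box model, with probability at least $1-1/f$,*

$$\|A_m-\widetilde A\|_F\le C\Big(\frac{s_m}{\sqrt f}\Big)^{1/2},\qquad\|A_m'-\widetilde A'\|_F\le C\Big(\frac f{\ln m}\Big)^{1/2}.$$

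*For some deterministic black-box model, with probability at least $1-1/f$,*

$$\|A_m-\widetilde A\|_F\ge c\Big(\frac{s_m}{\sqrt f}\Big)^{1/2},\qquad\|A_m'-\widetilde A'\|_F\ge c\Big(\frac f{\ln m}\Big)^{1/2}.$$

At the default width, (6) covers all $m$ from $f^{O(1)}$ to $2^{f-O(\sqrt f\ln f)}$. If also $m\le e^{f/8}$, then $s_m\ge1$ by (4), and the worst-case attribution error has order $(\ln m)^{-1/4}$.

Fix $\delta$. Let $N'(\epsilon)$ be the least $N$ such that $\mathbb P(\|A_m'-\widetilde A'\|_F<\epsilon)\ge1-\delta$ for all $m\ge N$ and all black-box models. Define $N(\epsilon)$ in the same way using $\|A_m-\widetilde A\|_F$.

**Corollary 3.3 (Sample complexity).** *The following hold as $f\to\infty$, uniformly in $r\ge2$.*

*(a) For every $\sigma_0>0$ there is $\epsilon_0>0$ such that, for each fixed $\epsilon\le\epsilon_0$ and uniformly in $\sigma\ge\sigma_0$,*

$$N'(\epsilon)=2^{\,f-\Theta(\sqrt f\ln f)}.$$

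*(b) There is an absolute $c>0$ such that, uniformly in $\sigma^2\ge3f/4$ and $2^{-f}\le\epsilon\le c(\ln f)^{-1/4}$,*

$$N(\epsilon)=\exp\big(\Theta(\min\{f,\epsilon^{-4}\})\big).$$

Thus the exponential cost persists even when all the weights are almost equal.

### 3.4. A faster algorithm with the same limit

The $2^f$ constraints in (3) are equivalent to

$$\sum_k b_k=1,\qquad\sum_kA_{kj}=0\ \ \text{for all }j,\qquad b_k\ge\sum_j\max(-A_{kj},0)\ \ \text{for all }k.\tag{7}$$

With auxiliary variables, these are $O(rf)$ linear constraints. Algorithm 1 uses the sampling law of Tan et al. (2023). Like the method of Gajjar et al. (2026), it first estimates and then projects.

**Algorithm 1** (Explanation constrained on the whole cube)

1. Draw $z_1,\dots,z_m$ with independent Bernoulli$(p)$ entries, where $p=(1+t)/2$, and query the outputs $Y_i$.
2. Compute $\bar Y=\frac1m\sum_iY_i$ and $A^0=\frac4{vm}\sum_iY_i(z_i-p\mathbf 1)^\top$.
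3. Return the minimizer $\widehat A'=[\widehat A,\widehat b]$ of $\|b+pA\mathbf 1-\bar Y\|^2+\frac v4\|A-A^0\|_F^2$ subject to (7).

**Theorem 3.4 (Fast convergence).** *There is an absolute constant $C$ such that, for every black-box model, each of the following holds with probability at least $1-\delta$:*

- *$\|\widehat A-\widetilde A\|_F<\epsilon$, if $m\ge Ce^{2/\sigma^2}\epsilon^{-4}\Lambda$;*
- *$\|\widehat A'-\widetilde A'\|_F<\epsilon$, if $m\ge Ce^{1/\sigma^2}f^2\epsilon^{-2}\Lambda$.*

## 4. Conclusions

LIMEFLDL converges without any assumption on its nonnegativity constraint, and that constraint determines its worst-case sample complexity. Small constant accuracy in the full coefficient matrix requires $2^{f-\Theta(\sqrt f\ln f)}$ samples. For the attributions at the default width, imposing the constraint on the whole cube reduces the cost from $\exp(\Theta(\min\{f,\epsilon^{-4}\}))$ to $O(\epsilon^{-4}\ln f)$ in the range of Corollary 3.3(b).

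## A. More discussions

### A.1. Coordinates

Put $x=2z-\mathbf 1$, $Q=[-1,1]^f$, $\bar x=t\mathbf 1$ and $P=\operatorname{conv}\{x_1,\dots,x_m\}$. We regard $F$ as a function of $x$. The weight $w(x)=\prod_j(1+tx_j)=W\pi(z)$ is the density, relative to the uniform law, of the product law $\mu$ on $\{\pm1\}^f$ with mean $\bar x$.

For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Their empirical versions are defined by $\langle U,V\rangle_m=\frac1m\sum_iw(x_i)\,U_i\cdot V_i$, where $U_i,V_i$ are the values on the $i$-th sample. Vector norms are Euclidean.

The entries of $\phi(x)=(1,(x-\bar x)/\sqrt v)$ are an orthonormal basis of the affine functions, and $\|\phi(x)\|^2\le5f/v$ on $Q$. An affine map $G:\mathbb R^f\to\mathbb R^r$ satisfies

$$\|G\|^2=\|G(\bar x)\|^2+v\|\nabla G\|_F^2.$$

Its coefficients in the variable $z$ are $A=2\nabla G$ and $b=G(-\mathbf 1)$. Hence

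$$\|A\|_F^2+\|b\|^2/f\le 9\|G\|^2/v.\tag{8}$$

Let $K$ be the set of affine maps from $Q$ to $\Delta$. The solution $\widetilde G$ of (3) is the projection of $F$ onto $K$, so

$$\langle F-\widetilde G,H-\widetilde G\rangle\le0\qquad(H\in K).\tag{9}$$

A solution $G_m$ of (2) minimizes $\|Y-G\|_m$ over the affine maps with $G(P)\subseteq\Delta$. This convex set contains $K$.

### A.2. Standard inequalities

We use three published results, each for $m$ independent, identically distributed samples.

- **Matrix Chernoff** (Tropp, 2012). Suppose positive semidefinite $d\times d$ matrices have identity mean and norm at most $R$. Their average has spectrum in $[1/2,3/2]$, except with probability at most $2de^{-m/(12R)}$.
- **Vector Bernstein** (Pinelis, 1994; Smale & Zhou, 2007, Lemma 2). Suppose Hilbert-space vectors satisfy $\|V\|\le R$ and $\mathbb E\|V\|^2\le\tau^2$. With probability at least $1-\delta$, their average is within $2R\ln(2/\delta)/m+\tau\sqrt{2\ln(2/\delta)/m}$ of its mean.
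- **The $\varepsilon$-net theorem** (Haussler & Welzl, 1987; Blumer et al., 1989). Suppose $m\ge Cq^{-1}(f\ln(2/q)+\ln(2/\delta))$. With probability at least $1-\delta$, a sample in $\mathbb R^f$ meets every closed half-space of probability at least $q$.

### A.3. Scope and limitations

Equation (4) of Jia et al. places the weights inside the squared norm, while their gradient and closed form use the convention in (2). The two differ by replacing $\sigma^2$ with $\sigma^2/2$, so the theorems cover both.

The lower bounds are worst-case statements, and the hard model depends on $m$. We do not determine the exact rate outside (6). The constants in Corollary 3.3(a) depend on $\epsilon$ and $\sigma_0$. We do not claim that the term involving $W$, or Theorem 3.4, is optimal.

## B. Proofs

### B.1. Concentration of the objective

**Lemma B.1.** *Suppose $m\ge CWf\Lambda/v$, and put $\zeta^2=CWf\Lambda/m$. With probability at least $1-\delta/2$, every affine map $H$ satisfies*

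$$\tfrac12\|H\|^2\le\|H\|_m^2\le\tfrac32\|H\|^2,\qquad|\langle Y-\widetilde G,H\rangle_m-\langle F-\widetilde G,H\rangle|\le\zeta\|H\|.$$

*Proof.* The matrices $w(x_i)\phi(x_i)\phi(x_i)^\top$ have identity mean and norm at most $5Wf/v$. Matrix Chernoff gives the first assertion with failure probability at most $\delta/4$.

Let $V_i=w(x_i)(Y_i-\widetilde G(x_i))\phi(x_i)^\top$. Its mean is $\mathbb E_\mu[(F-\widetilde G)\phi^\top]$. Since $\Delta$ has diameter $\sqrt2$, we have $\|V_i\|_F\le W\sqrt{10f/v}$ and $\mathbb E\|V_i\|_F^2\le2W(f+1)$. By vector Bernstein, with failure probability at most $\delta/4$, the squared deviation of the average is at most a constant times

$$\frac{W^2f\Lambda^2}{vm^2}+\frac{Wf\Lambda}m\le\frac{2Wf\Lambda}{m}.$$

Pair this deviation with the coefficient matrix of $H$ in the basis $\phi$. ∎

On this event the empirical objective is strictly convex, so $G_m$ is unique.

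### B.2. The convex hull of the sample

Define the convex set $\mathcal E_L=\{y\in Q:\sum_jI(y_j)\le L\}$.

**Lemma B.2.** *If $L>0$ and $m\ge C(f+\Lambda)e^{L+7\sqrt L}$, then $\mathcal E_L\subseteq P$ with probability at least $1-\delta/2$.*

*Proof.* Let $y\in\mathcal E_L$, $a\in\mathbb R^f$ and $\beta=a\cdot y$. We first show that a uniform sign vector $x$ satisfies

$$\mathbb P(a\cdot x\ge\beta)\ge q:=\tfrac34\exp(-L-4\sqrt{2L}-16).\tag{10}$$

If $\beta\le0$, this follows from symmetry. If $\beta=\|a\|_1$, then $|y_j|=1$ on the support of $a$, and the probability is $2^{-|\operatorname{supp}a|}\ge e^{-L}$.

Suppose $0<\beta<\|a\|_1$, and let $\Gamma(\lambda)=\sum_j\ln\cosh(\lambda a_j)$. The function $\Gamma'-\beta-2\sqrt{\Gamma''}$ is negative at $0$ and has a positive limit at infinity. Choose a zero $\lambda>0$ and put $V=\lambda\sqrt{\Gamma''(\lambda)}$.

Under the law with density $e^{\lambda a\cdot x-\Gamma(\lambda)}$, the variable $a\cdot x$ has mean $\beta+2V/\lambda$ and standard deviation $V/\lambda$. By Chebyshev's inequality it lies in $[\beta,\beta+4V/\lambda]$ with probability at least $3/4$. Therefore

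$$\mathbb P(a\cdot x\ge\beta)\ge\tfrac34\exp(\Gamma(\lambda)-\lambda\beta-4V).$$

Since $I$ is the Legendre transform of $\ln\cosh$, we have $\lambda\beta-\Gamma(\lambda)\le\sum_jI(y_j)\le L$. Moreover,

$$u^2\operatorname{sech}^2u\le2\int_0^{|u|}h\operatorname{sech}^2h\,dh=2(u\tanh u-\ln\cosh u).$$

Summing over $u=\lambda a_j$ gives $V^2\le2(\lambda\Gamma'(\lambda)-\Gamma(\lambda))\le2L+4V$. Thus $V\le4+\sqrt{2L}$, which proves (10).

Because $\ln(2/q)=O(e^{\sqrt L})$ and $4\sqrt2+1<7$, the $\varepsilon$-net theorem applies. With probability at least $1-\delta/2$, the sample meets every half-space $\{x:a\cdot x\ge a\cdot y\}$ with $y\in\mathcal E_L$. Then no point of $\mathcal E_L$ can be strictly separated from $P$. ∎

### B.3. Proof of convergence

**Lemma B.3.** *Let $s\ge0$, $L\ge\max\{\psi(s),\ln W\}$ and $\theta=s/((1-\sqrt t)^2\sqrt f)$. If an affine map $G$ satisfies $G(\mathcal E_L)\subseteq\Delta$, then $\|G-H\|\le2\theta$ for some $H\in K$.*

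*Proof.* If $s=0$, then $\mathcal E_L=Q$ and we take $H=G$. Assume $s>0$.

*Step 1: contraction towards $0$.* Let $y\in Q$, $d=\|y\|/\sqrt f\le1$ and $u=1/(1+sd)$. The series for $I$ gives

$$\sum_jI(uy_j)\le fd^2I(u)=\frac f{s^2}\cdot\frac{1-u}{1+u}\cdot\frac{(1-u^2)I(u)}{u^2}.$$

The last two factors are nonnegative and decreasing in $u$. For the last one, this holds because the series coefficients of $I$ decrease. Since $u\ge1/(1+s)$, the right side is at most $\psi(s)$. Hence $y/(1+sd)\in\mathcal E_L$.

*Step 2: contraction towards $\bar x$.* Put $\alpha=\theta\|y-\bar x\|$. We claim that $(y+\alpha\bar x)/(1+\alpha)\in\mathcal E_L$.

Since $tf\ln2\le\ln W$, the set $\mathcal E_L$ contains every point of $Q$ of norm at most $\sqrt{tf}$. In particular it contains $0$, $\bar x$ and $\sqrt t\,\mathbf 1$. If $\|y\|\le\sqrt{tf}$, the claim follows from convexity.

Otherwise $\|\bar x\|\le\sqrt t\|y\|$, so $\alpha\ge sd/(1-\sqrt t)$. Write

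$$y+\alpha\bar x=(1+sd)\cdot\frac y{1+sd}+\alpha\sqrt t\cdot(\sqrt t\,\mathbf 1).$$

The two coefficients sum to at most $1+\alpha$. The claim again follows from convexity, with the remaining weight placed on $0$.

*Step 3: nonnegativity.* By Step 2, each label $k$ satisfies

$$G_k(y)+\theta G_k(\bar x)\|y-\bar x\|\ge0\qquad(y\in Q).$$

Apply the minimax theorem to $G_k(y)+h\cdot(y-\bar x)$, with $y\in Q$ and $\|h\|\le\theta G_k(\bar x)$. It gives a vector $h_k$ in this ball such that $G_k(y)+h_k\cdot(y-\bar x)\ge0$ on all of $Q$. Since $G(\bar x)\in\Delta$, we have $\sum_k\|h_k\|\le\theta$.

*Step 4: summation to one.* The set $\mathcal E_L$ has nonempty interior, so $\sum_kG_k\equiv1$. The corrected slopes $\nabla G_k+h_k$ therefore sum to $\bar h=\sum_kh_k$.

In column $j$ of the corrected slope matrix, the entries with the sign of $\bar h_j$ have total absolute value at least $|\bar h_j|$. Move these entries towards zero by a total of $|\bar h_j|$, keeping the values at $\bar x$ fixed. Every column now sums to zero, and the slope matrix has moved by at most $\|\bar h\|\le\theta$ in Frobenius norm.

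An affine function $g$ with slope $a$ has minimum $g(\bar x)-\sum_j(|a_j|+ta_j)$ on $Q$. Moving entries of $a$ towards zero cannot decrease this minimum. The resulting map $H$ therefore lies in $K$. It satisfies $H(\bar x)=G(\bar x)$ and $\|\nabla H-\nabla G\|_F\le2\theta$. ∎

**Proof of Theorem 3.1.** If $m\ge2^f(f+\Lambda)$, every vertex is sampled except with probability at most $2^fe^{-f-\Lambda}\le\delta/2$. Otherwise Lemma B.2 applies. In both cases, with probability at least $1-\delta$, we have $\mathcal E_L\subseteq P$ and the conclusions of Lemma B.1.

Let $D=G_m-\widetilde G$, and let $H\in K$ be given by Lemma B.3 applied to $G_m$. Since $\widetilde G$ is feasible for (2), first-order optimality gives $\|D\|_m^2\le\langle Y-\widetilde G,D\rangle_m$. Using (9) and $\|F-\widetilde G\|\le\sqrt2$,

$$\tfrac12\|D\|^2\le\langle F-\widetilde G,H-\widetilde G\rangle+\langle F-\widetilde G,G_m-H\rangle+\zeta\|D\|\le2\sqrt2\,\theta+\tfrac14\|D\|^2+\zeta^2.$$

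Thus

$$\|D\|^2\le12\theta+4\zeta^2.\tag{11}$$

The theorem follows from (8) and $1-\sqrt t\ge v/4$. ∎

**Remark.** The argument also covers the closed form to which (1) refers, that is, least squares without the inequality constraints. There $\widetilde G$ is the affine part of $F$, so $\|V_i\|_F\le10Wf/v$ and $\mathbb E\|V_i\|_F^2\le5Wf/v$. Lemma B.1 then holds with $\zeta^2=CWf\Lambda/(vm)$, and orthogonality gives $\|D\|\le2\zeta$. Hence $O(Wf^2e^{2/\sigma^2}\epsilon^{-2}\Lambda)$ samples suffice in that case.

### B.4. Two auxiliary lemmas

Let $\Phi(s)=\ln2-I(1/(1+s))$. This is the binary entropy of $s/(2+2s)$, so

$$\Phi(s)\sim\tfrac s2\ln(1/s)\qquad(s\to0).\tag{12}$$

**Lemma B.4.** *There is an absolute $\kappa>0$ such that, for $s>0$, $\rho=1/(1+s)$ and $0\le n\le\kappa f\rho^2$,*

$$n\ln2+(1-n/f)\,\psi(2s)\le\psi(s)-\kappa fs\rho^3.$$

*Proof.* Let $g(s)=\Phi(2s)-\Phi(s)>0$. The ratios $g(s)/(\rho^2\Phi(2s))$ and $g(s)/(s\rho^3)$ are continuous and positive on $(0,\infty)$. By (12), their limits at $0$ are $1/2$ and $\infty$. Since $I(u)\sim u^2/2$ as $u\to0$, their limits at infinity are $3/(8\ln2)$ and $3/8$.

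Both ratios are therefore at least $2\kappa$ for some $\kappa>0$. The left side of the assertion equals $\psi(s)-fg(s)+n\Phi(2s)$, which is at most $\psi(s)-fg(s)/2\le\psi(s)-\kappa fs\rho^3$. ∎

The next lemma is the standard dual form of Khintchine's inequality.

**Lemma B.5.** *For every scalar affine $h$ there is a function $q$ on $\{\pm1\}^f$ such that $\|q\|_\infty\le4\|h\|/\sqrt v$ and $\langle q,g\rangle=\langle h,g\rangle$ for all scalar affine $g$.*

*Proof.* Since $\mathbb E_\mu\phi_j^4\le4/v$, independence gives $\mathbb E_\mu(\sum_{j\ge1}a_j\phi_j)^4\le(4/v)\|a\|^4$. Adding a constant term, we get $\|g\|_{L^4}^2\le4\|g\|^2/\sqrt v$ for affine $g$. Hölder's inequality $\|g\|^3\le\|g\|_{L^1}\|g\|_{L^4}^2$ then yields $\|g\|\le4\|g\|_{L^1}/\sqrt v$. Extend the functional $g\mapsto\langle h,g\rangle$ to $L^1(\mu)$ by the Hahn–Banach theorem, and let $q$ represent the extension. ∎

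### B.5. Proof of the exact rate

In this subsection, $\lesssim$ hides constants that depend only on $\sigma_0$. We write $X\ll Y$ if $X/Y\to0$ as $C_0\to\infty$, uniformly over the parameters allowed in Theorem 3.2. The constant $C_0$ is chosen last. Note that $v\ge1-t\gtrsim1$.

Put $\ell=\ln m$, $s=s_m$, $\rho=1/(1+s)$ and $\eta=s/\sqrt f$. By (6), $s\ge C_0/\sqrt f$. We claim that

$$\frac1f\ll\eta\ll1,\qquad\sqrt\ell+\ln f\ll\min\{fs\rho^3,\ \ell-\ln W\},\qquad\frac1\eta\ll f\rho^2.\tag{13}$$

The first assertion follows from $C_0/f\le\eta\le\ell^{-1/2}$. For the second, if $s\le1$ then $fs\rho^3\ge C_0\sqrt f/8$ and $\ell\le f$. If $s\ge1$ then $fs\rho^3\ge\ell/2$ and $\ell\ge C_0\ln f$. The comparison with $\ell-\ln W$ follows from (6) and $\sqrt\ell\le\sqrt{\ln W}+\sqrt{\ell-\ln W}$. For the third, (4) gives $1/(\eta f\rho^2)\le\sqrt{2\ell}/(fs\rho^3)$.

**Upper bounds.** Set $\delta=1/(2f)$ and $L=\ell-7\sqrt\ell-2\ln f$. By (13) and Lemma B.4 with $n=0$, we have $L\ge\max\{\psi(2s),\ln W\}$. Also $m\ge f^2e^{L+7\sqrt L}$ and $m\ge Wf^{C_0}$.

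Lemmas B.1 and B.2 therefore hold together on an event $\Omega_1$ of probability at least $1-1/(2f)$, with $\zeta^2\le f^{-2}\ll\eta$. On $\Omega_1$, the derivation of (11), with $2s$ in place of $s$, gives

$$\|G_m-\widetilde G\|^2\lesssim\eta.\tag{14}$$

By (8), this proves the attribution bound.

The points $0$ and $y=-\mathbf 1/(1+2s)$ lie in $\mathcal E_L\subseteq P$. Hence $b_m=(1+2s)G_m(y)-2sG_m(0)$ has norm at most $1+4s$. Since $\widetilde b\in\Delta$, we obtain $\|A_m'-\widetilde A'\|_F\lesssim1+s$. Now apply (4).

**Lower bounds.** We construct a model whose limiting explanation uses about $1/\eta$ features and whose residual rewards negative values at one corner. The sampled program can take this reward only by shrinking the attributions of those features.

*Step 1: the model.* Let $\gamma=(1-t)/2$. Fix constants $\beta>0$ and $B\ge1$, depending only on $\sigma_0$, such that $4\sqrt5\,\beta/v\le\gamma/2$ and $B\ge16/(\beta\gamma)$. Put

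$$n=\lceil B/\eta\rceil,\qquad S=\{1,\dots,n\},\qquad\lambda=\beta/\sqrt f.$$

By (13), $1\ll n\ll f\rho^2$. In particular $n\le f/2$. Let $\xi$ be the vertex equal to $1$ on $S$ and $-1$ elsewhere. Define

$$\widetilde g(x)=\frac12\Big(1-\frac1n\sum_{j\in S}x_j\Big),\qquad R(x)=\phi(\xi)\cdot\phi(x).$$

Then $\widetilde g(\bar x)=\gamma$, $\widetilde g(\xi)=0$ and $\|R\|^2\le5f/v$. Also $\langle R,h\rangle=h(\xi)$ for every affine $h$.

Apply Lemma B.5 to $\widetilde g-\gamma-\lambda R$. The resulting function satisfies $\|q\|_\infty\le2/\sqrt n+4\sqrt5\,\beta/v\le\gamma$. Thus $F_1=\gamma+q$ takes values in $[0,1]$, and

$$\langle F_1-\widetilde g,h\rangle=-\lambda h(\xi)\qquad\text{for all affine }h.\tag{15}$$

Take the deterministic model $F=(F_1,1-F_1,0,\dots,0)$, and work on its event $\Omega_1$.

Given a feasible $G$ for (2) or (3), put $U=\sum_{k\ge3}G_k$. Replacing $G$ by $(G_1+U/2,G_2+U/2,0,\dots,0)$ preserves feasibility and does not increase any term of the loss. By uniqueness, both minimizers use only the first two labels. Write $G_m=(g_m,1-g_m,0,\dots,0)$.

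For every affine $g:Q\to[0,1]$, equation (15) gives $\langle F_1-\widetilde g,g-\widetilde g\rangle=-\lambda g(\xi)\le0$. Hence $\widetilde G=(\widetilde g,1-\widetilde g,0,\dots,0)$.

*Step 2: a feasible competitor.* Let $\Omega_2$ be the event that $|\xi\cdot x_i|\le f/(1+s/2)$ for all $i$. By Chernoff's bound, Lemma B.4 at $s/2$, and (13),

$$\mathbb P(\Omega_2^c)\le2e^{\psi(s)-\psi(s/2)}\le2e^{-\kappa fs\rho^3/2}\le\frac1{2f}.$$

From now on, work on $\Omega_1\cap\Omega_2$. Define

$$g^\circ(x)=\gamma^\circ\Big(1-(1+s/2)\frac{\xi\cdot x}f\Big),\qquad\gamma^\circ=\frac\gamma{1+(1+s/2)\,t\,(1-2n/f)}.$$

Since $fI(\rho)=\ell\ge\ln W\ge fI(t)$, we have $t\le\rho$. Consequently $\gamma/2\le\gamma^\circ\le\gamma\le1/2$, and $0\le g^\circ(x_i)\le1$ for every $i$. So $g^\circ$ is feasible.

The difference $d^\circ=g^\circ-\widetilde g$ vanishes at $\bar x$. By (13), it satisfies

$$d^\circ(\xi)\le-\frac{\gamma s}4,\qquad\|d^\circ\|^2\le\frac{(1+s)^2}{2f}+\frac1{2n}\le\frac1f+\eta^2+\frac\eta{2B}\le\frac\eta B.$$

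*Step 3: the minimizer is negative at $\xi$.* Put $d=g_m-\widetilde g$. Comparing the losses of $g_m$ and $g^\circ$ gives

$$\|d\|_m^2-2\langle F_1-\widetilde g,d\rangle_m\le\|d^\circ\|_m^2-2\langle F_1-\widetilde g,d^\circ\rangle_m.$$

Use (15) and Lemma B.1 for maps supported on the first label. The left side is at least $2\lambda d(\xi)-2\zeta^2$. The right side is at most $2\lambda d^\circ(\xi)+2\|d^\circ\|^2+2\zeta^2$. Since $\lambda s=\beta\eta$ and $\zeta^2\ll\eta$,

$$\lambda d(\xi)\le-\frac{\beta\gamma\eta}4+\frac{2\eta}B\le-\frac{\beta\gamma\eta}8.$$

Therefore

$$g_m(\xi)=d(\xi)\le-\gamma s/8.\tag{16}$$

*Step 4: the attributions on $S$ shrink.* Let $x^S$ equal $1$ on $S$ and $t$ elsewhere. Put $y=(\xi+2s\,x^S)/(1+2s)$. Then $y_j=1$ on $S$, and $|y_j|\le\max\{t,1/(1+2s)\}$ elsewhere. We check that $y\in\mathcal E_L$.

- If $t\le1/(1+2s)$, Lemma B.4 and (13) give $\sum_jI(y_j)\le\ell-\kappa fs\rho^3\le L$.
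- Otherwise $s>(1-t)/2\gtrsim1$, so $n\lesssim\rho\sqrt f\lesssim\sqrt\ell$. Then (13) gives $\sum_jI(y_j)\le n\ln2+\ln W\le L$.

Thus $y\in P$ and $g_m(y)\ge0$. With (16), this gives $g_m(x^S)\ge\gamma/16$.

Let $T=\sum_{j\in S}\partial_jd$. Since $\widetilde g(x^S)=0$,

$$\gamma/16\le d(x^S)=d(\bar x)+2\gamma T.$$

By (14), $|d(\bar x)|\lesssim\sqrt\eta\ll1$. Hence $T\ge1/64$, and the Cauchy–Schwarz inequality gives

$$\|A_m-\widetilde A\|_F\ge\|\nabla d\|\ge\frac1{64\sqrt n}\gtrsim\sqrt\eta.$$

Finally, $-\mathbf 1$ and $\xi$ differ exactly on $S$. Therefore $d(-\mathbf 1)=d(\xi)-2T\le-\gamma s/8-1/32$. By (4), $\|b_m-\widetilde b\|\gtrsim1+s\gtrsim\sqrt{f/\ell}$. Since $\mathbb P(\Omega_1\cap\Omega_2)\ge1-1/f$, Theorem 3.2 follows. ∎

### B.6. Proof of the sample complexity bounds

**Part (a).** By (12), for fixed $a>0$,

$$\psi(a/\sqrt f)=f\ln2-(a/4+o(1))\sqrt f\ln f.\tag{17}$$

For $\sigma\ge\sigma_0$, we also have $W\le(2-c_1)^f$ for some $c_1=c_1(\sigma_0)>0$.

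For the upper bound, apply Theorem 3.1 with $s=a/\sqrt f$, where $a$ is a sufficiently small multiple of $\epsilon^2$, depending on $\sigma_0$. For large $f$ we have $L=\psi(s)$, and $7\sqrt L=O(\sqrt f)$. By (17), the hypotheses hold for all $m\ge2^f\exp(-\frac a8\sqrt f\ln f)$. For these $m$,

$$\|A_m'-\widetilde A'\|_F^2\le Ca/v^3+CWf^2\Lambda/(vm)<\epsilon^2$$

with probability at least $1-\delta$.

For the lower bound, $m=\lfloor e^{\psi(C_0/\sqrt f)}\rfloor$ satisfies (6) for large $f$. Theorem 3.2 gives a model whose error is at least $c$ with probability at least $1-1/f$. Thus $N'(\epsilon)>m$ for $\epsilon\le c$, and (17) applies.

**Part (b).** Here $W<2$ and $v$ is bounded below by an absolute constant. Put $M=\min\{f,\epsilon^{-4}\}$.

For the upper bound, apply Theorem 3.1 with $s$ a sufficiently small multiple of $\epsilon^2\sqrt f$. Then $\psi(s)\le f/(1+s)^2=O(M)$. Hence $\ln N(\epsilon)=O(M+\ln f+\ln(1/\epsilon))$, which is $O(M)$ in the stated range.

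For the lower bound, take $m=\lfloor e^{c_2M}\rfloor$ with a small constant $c_2\le1/8$. Condition (6) holds for large $f$, provided the constant $c$ in the corollary is small enough in terms of $c_2$. By (4), $s_m\ge\sqrt{f/(8\ln m)}$. Theorem 3.2 then gives an attribution error of at least a constant times $c_2^{-1/4}\epsilon$. This exceeds $\epsilon$ when $c_2$ is small, so $N(\epsilon)>m$. ∎

### B.7. Proof of fast convergence

The first bound follows the usual argument for $\ell_1$-constrained regression (Greenshtein & Ritov, 2004). In Algorithm 1 the points $x_i$ have law $\mu$. Let

$$\Xi=\frac1m\sum_iY_i\phi(x_i)^\top-\mathbb E_\mu[F\phi^\top],$$

with columns $\Xi_0,\dots,\Xi_f$. The output $\widehat G$ and the limit $\widetilde G$ are the projections onto $K$ of two affine maps whose difference is $\Xi\phi$. Put $D=\widehat G-\widetilde G$. Adding the two projection inequalities gives

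$$\|D\|^2\le\langle\Xi\phi,D\rangle=\Xi_0\cdot D(\bar x)+\sqrt v\sum_{j\ge1}\Xi_j\cdot\partial_jD.\tag{18}$$

Every $G\in K$ satisfies $\sum_{k,j}|\partial_jG_k|\le\sum_kG_k(0)=1$. Therefore

$$\|D\|^2\le\sqrt2\,\|\Xi_0\|+2\max_{j\ge1}\sqrt v\,\|\Xi_j\|.$$

Each of $\Xi_0$ and $\sqrt v\,\Xi_j$ is a centered average of vectors of norm at most $2$. For $m\ge\Lambda$, vector Bernstein and a union bound give $\|D\|^2\le C\sqrt{\Lambda/m}$ with probability at least $1-\delta$. The first assertion of Theorem 3.4 follows from (8) and $v\ge e^{-1/\sigma^2}$.

Inequality (18) also gives $\|D\|\le\|\Xi\|_F$. The matrices $Y_i\phi(x_i)^\top$ have Frobenius norm at most $\sqrt{5f/v}$ and second moment at most $f+1$. For $m\ge\Lambda/v$, vector Bernstein gives $\|D\|^2\le Cf\Lambda/m$ with probability at least $1-\delta$. By (8), $\|\widehat A'-\widetilde A'\|_F^2\le9f\|D\|^2/v$, which proves the second assertion. ∎
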